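\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Convergence of Inexact SARAH by Summation by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Nguyen, Scheinberg and
Tak\'a\v{c} for the inexact SARAH algorithm (iSARAH) on smooth convex stochastic
problems. Earlier proofs are built around the mean squared error of the recursive
gradient estimate. Ours does not track this error. One summation by parts splits the
expected inner product of the gradient and the search direction into a sum that
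contains only gradients and a sum that contains only directions. Each sum has a
telescoping lower bound, and convexity bounds the inner product from above. This
gives the strongly convex and non-strongly convex results with their original
assumptions, constants and sample complexities. The one-loop results follow from the
same identity.
\end{abstract}

\section{Introduction}

The subject of this paper is the expectation minimization problem
\begin{equation}\label{eq:problem}
\min_{w\in\mathbb{R}^d}\big\{F(w)=\E[f(w;\xi)]\big\},
\end{equation}
in which every realization $f(\cdot\,;\xi)$ has an $L$-Lipschitz gradient and
$\E[\nabla f(w;\xi)]=\nabla F(w)$ for all $w$.

The variance reduction methods SVRG \cite{JZ} and SARAH \cite{NLST} start each outer
iteration with an exact gradient, which is generally unavailable for
\eqref{eq:problem}. Nguyen, Scheinberg and Tak\'a\v{c} \cite{NST} showed that SARAH
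can start from a mini-batch gradient instead. Their main result concerns convex
realizations whose gradients have second moment at most $\sigma_*^2$ at a minimizer
$w_*$. If the outer iterates satisfy $F(w)-F(w_*)\le M\|\nabla F(w)\|^2+N$, then the
expected squared gradient norm decreases linearly down to an explicit level, and
accuracy $\epsilon$ costs
\begin{equation}\label{eq:complexity}
\Ocal\Big(\max\Big\{LM,\ \frac{\max\{LN,\sigma_*^2\}}{\epsilon}\Big\}
\log\frac1\epsilon\Big)
\end{equation}
stochastic gradients \cite[Theorem 4 and Corollary 5]{NST}. Their strongly convex
result \cite[Theorem 3 and Corollary 4]{NST} corresponds to $M=1/(2\mu)$ and $N=0$.

Let $v_t$ be the search direction at the inner iterate $w_t$, let $\eta$ be the
learning rate, and put $g_t=\nabla F(w_t)$. The proof in \cite{NST}, which follows
\cite{NLST}, is organized around the error $\E\|v_t-g_t\|^2$. A descent inequality
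introduces this error (Lemma 6 there). A conditional variance computation expands it
(Lemma 7), and cocoercivity bounds the expansion (Lemma 8). The initial error is then
merged with the initial direction (Lemma 9), and the pieces are assembled (Lemma 10).

Later analyses also go through this error \cite{BG,LMG,LWG,NDP}. The shortest proof
we know is that of Fareed and Lodhi \cite{FL}, for strongly convex finite sums with an
exact initial gradient. It retains the descent inequality, the variance expansion and
the error bound. For the loopless method PAGE, Condat and Richt\'arik \cite{CR}
combine these estimates in one Lyapunov function, with the error as one of its
weighted terms. Li, Wang and Giannakis \cite[Lemma 3]{LWG} evaluate the cross term
$\E\ip{v_t-g_t}{w-w_t}$, but their formula again involves the squared errors.

We replace this scheme by the identity
\begin{equation}\label{eq:identity}
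\E\ip{g_{t+1}}{v_t}
=\E\sum_{j=0}^{t}\ip{g_j}{g_j-g_{j-1}}+\E\sum_{j=0}^{t}\ip{v_j}{v_{j+1}-v_j},
\qquad g_{-1}=0.
\end{equation}
It expresses the same martingale property as the variance expansion, but its proof
needs only conditional means, and its three terms can be bounded as they stand. By
convexity, the left side is at most the expected decrease of $F$ divided by $\eta$.
Each sum on the right involves a single sequence and has a telescoping lower bound on
every sample path. There is no error to introduce, propagate and eliminate, and the
mini-batch enters through the single number $\E\|v_0\|^2$.
Table~\ref{tab:comparison} summarizes the differences.

\begin{table}[h]
\centering\small
\caption{Comparison of the proofs (convex realizations).}
\label{tab:comparison}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Step} & \cite{FL,NLST,NST} & \cite{CR} & \textbf{This paper}\\
\hline\hline
Decrease of $F$ & descent inequality & descent inequality & definition of\\
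 & and polarization & and polarization & convexity\\
\hline
Inner samples & conditional variance & conditional variance & conditional mean\\
\hline
Control of $\E\|v_t-g_t\|^2$ & separate lemma & Lyapunov function & not needed\\
\hline
\end{tabular}
\end{table}

We keep two ideas from earlier work. The use of cocoercivity to make $\|v_j\|^2$
telescope comes from \cite{NLST}, and the second moment bound in
Lemma~\ref{lem:batch} comes from \cite{JZ,NNDRST}. Both are derived again below.
Summation by parts is of course classical; our contribution is its use in the form
\eqref{eq:identity}. The only results quoted without proof are textbook inequalities
for smooth functions. The complete proof of the main result,
Theorem~\ref{thm:main}, consists of Lemmas~\ref{lem:batch}--\ref{lem:loop} and a
scalar recursion.

\section{The Algorithm}

The method of \cite{NST} has three parameters: a learning rate $\eta>0$, an inner
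loop length $m\ge1$ and a batch size $b\ge1$. All samples below are independent
copies of $\xi$.

\medskip\noindent\textbf{Inner loop (iSARAH-IN).}
From an input $w_0$, compute $w_1,\dots,w_m$ by
\begin{align}
v_0&=\frac1b\sum_{i=1}^b\nabla f(w_0;\zeta_i),\label{eq:v0}\\
v_t&=v_{t-1}+\nabla f(w_t;\xi_t)-\nabla f(w_{t-1};\xi_t) &&(t\ge1),\label{eq:vt}\\
w_{t+1}&=w_t-\eta v_t &&(t\ge0).\label{eq:wt}
\end{align}
Return $\tilde w=w_\tau$, where $\tau$ is uniform on $\{0,\dots,m\}$ and independent
of the samples.

\medskip\noindent\textbf{Outer loop (iSARAH).}
Fix $\tilde w_0$. For $s=1,\dots,\mathcal T$, obtain $\tilde w_s$ by running the
inner loop from $\tilde w_{s-1}$ with fresh randomness.

\medskip\noindent\textbf{Convergence criterion.}
An output $\tilde w$ is $\epsilon$-accurate if $\E\|\nabla F(\tilde w)\|^2\le\epsilon$.
Complexity counts stochastic gradients, and one inner loop uses at most $b+2m$ of them.

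\medskip
When analyzing one inner loop, we treat $w_0$ as fixed. We also let
\eqref{eq:vt}--\eqref{eq:wt} continue beyond $w_m$, which has no effect on the output.

\section{Convergence Analysis of iSARAH}

\subsection{Basic Assumptions}

The assumptions are those of \cite{NST}, with the same numbers. Each result lists the
ones it needs.

\begin{ass}[$L$-smooth]\label{ass:smooth}
For each realization of $\xi$, the map $\nabla f(\cdot\,;\xi)$ is $L$-Lipschitz.
\end{ass}

\begin{ass}[$\mu$-strongly convex]\label{ass:strong}
For some $\mu>0$ and all $w,w'$,
\[
F(w')\ge F(w)+\ip{\nabla F(w)}{w'-w}+\tfrac\mu2\|w'-w\|^2 .
\]
\end{ass}

\begin{ass}[Convex]\label{ass:convex}
For each realization of $\xi$, the function $f(\cdot\,;\xi)$ is convex.
\end{ass}

\begin{ass}\label{ass:noise}
The function $F$ has a minimizer $w_*$, and
$\E\|\nabla f(w_*;\xi)\|^2\le\sigma_*^2$ for some $\sigma_*>0$.
\end{ass}

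Both $L$-smoothness and convexity pass from the realizations to $F$.

\subsection{Existing Results}

We use the following facts from \cite[Lemma 1.2.3 and Theorem 2.1.5]{Nes}. If $\phi$
is convex and $L$-smooth, then for all $w,w'$,
\begin{align}
\|\nabla\phi(w)-\nabla\phi(w')\|^2
&\le 2L\big[\phi(w)-\phi(w')-\ip{\nabla\phi(w')}{w-w'}\big],\label{eq:bregman}\\
\|\nabla\phi(w)-\nabla\phi(w')\|^2
&\le L\ip{\nabla\phi(w)-\nabla\phi(w')}{w-w'}.\label{eq:coco}
\end{align}
The second inequality is called cocoercivity. In the non-convex case only, we also
use that every $L$-smooth $\phi$ satisfies
\begin{equation}\label{eq:descent}
\phi(w)\le\phi(w')+\ip{\nabla\phi(w')}{w-w'}+\tfrac L2\|w-w'\|^2 .
\end{equation}

Since $v_0$ is an average of $b$ i.i.d.\ vectors with mean $g_0$, we have
\begin{equation}\label{eq:batch}
\E\|v_0\|^2=\|g_0\|^2+\frac{\E\|\nabla f(w_0;\xi)\|^2-\|g_0\|^2}{b}.
\end{equation}
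In the convex case this has the following standard consequence.

\begin{lem}\label{lem:batch}
Under Assumptions \ref{ass:smooth}, \ref{ass:convex} and \ref{ass:noise},
\[
\E\|v_0\|^2\le\|g_0\|^2+\frac{4L[F(w_0)-F(w_*)]+2\sigma_*^2-\|g_0\|^2}{b}.
\]
\end{lem}

\begin{proof}
Apply \eqref{eq:bregman} to $f(\cdot\,;\xi)$ at $(w_0,w_*)$ and take expectations.
The linear term vanishes because $\nabla F(w_*)=0$. Hence
\[
\E\|\nabla f(w_0;\xi)\|^2
\le2\E\|\nabla f(w_0;\xi)-\nabla f(w_*;\xi)\|^2+2\sigma_*^2
\le4L[F(w_0)-F(w_*)]+2\sigma_*^2 .
\]
Substitute this in \eqref{eq:batch}.
\end{proof}

Assumption~\ref{ass:smooth} gives $\|v_{j+1}-v_j\|\le\eta L\|v_j\|$. So if
$\E\|v_0\|^2<\infty$, then by induction all $v_j$, $w_j$ and $g_j$ are square
integrable, and all $F(w_j)$ are integrable. This justifies the expectations below.

\subsection{A Product Rule for the SARAH Update}

Given the past, the increment of $v$ is an unbiased estimate of the increment of $g$.
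The two increments can therefore be exchanged in an expected inner product with any
vector that is already known. We make this exchange twice, once in each direction.

\begin{lem}\label{lem:identity}
If Assumption \ref{ass:smooth} holds and $\E\|v_0\|^2<\infty$, then
\eqref{eq:identity} holds for every $t\ge0$.
\end{lem}

\begin{proof}
Put $v_{-1}=g_{-1}=0$. Summation by parts gives
\[
\ip{g_{t+1}}{v_t}
=\sum_{j=0}^t\Big(\ip{g_j}{v_j-v_{j-1}}+\ip{v_j}{g_{j+1}-g_j}\Big),
\]
since the $j$th summand equals $\ip{g_{j+1}}{v_j}-\ip{g_j}{v_{j-1}}$.

Let $\mathcal F_j=\sigma(v_0,\dots,v_{j-1})$, with $\mathcal F_0$ trivial. It
determines $w_0,\dots,w_j$, so \eqref{eq:v0} and \eqref{eq:vt} give
$\E[v_j-v_{j-1}\mid\mathcal F_j]=g_j-g_{j-1}$ for all $j\ge0$. As $g_j$ is
$\mathcal F_j$-measurable and $v_j$ is $\mathcal F_{j+1}$-measurable,
\begin{equation}\label{eq:swap}
\E\ip{g_j}{v_j-v_{j-1}}=\E\ip{g_j}{g_j-g_{j-1}},\qquad
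\E\ip{v_j}{g_{j+1}-g_j}=\E\ip{v_j}{v_{j+1}-v_j}.
\end{equation}
Taking expectations in the first display now gives \eqref{eq:identity}.
\end{proof}

\subsection{One-loop (iSARAH-IN) Results}

\subsubsection{Non-Strongly Convex Case}

All the convex results come from the next lemma.

\begin{lem}\label{lem:loop}
Under Assumptions \ref{ass:smooth}, \ref{ass:convex} and \ref{ass:noise}, the output
of iSARAH-IN with $0<\eta<2/L$ satisfies
\begin{equation}\label{eq:loop}
\E\|\nabla F(\tilde w)\|^2
\le\frac{2[F(w_0)-F(w_*)]}{\eta(m+1)}+\frac{2\,\E\|v_0\|^2}{2-\eta L}-\|g_0\|^2 .
\end{equation}
\end{lem}

\begin{proof}
We bound the three terms of \eqref{eq:identity} on each sample path. Convexity of $F$
and $w_t-w_{t+1}=\eta v_t$ give
\begin{equation}\label{eq:left}
\ip{g_{t+1}}{v_t}\le\frac{F(w_t)-F(w_{t+1})}{\eta}.
\end{equation}
Using $2\ip{g_j}{g_{j-1}}\le\|g_j\|^2+\|g_{j-1}\|^2$ for $j\ge1$, we get
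\begin{equation}\label{eq:gsum}
\sum_{j=0}^t\ip{g_j}{g_j-g_{j-1}}
\ge\|g_0\|^2+\sum_{j=1}^t\frac{\|g_j\|^2-\|g_{j-1}\|^2}{2}
=\frac{\|g_t\|^2+\|g_0\|^2}{2}.
\end{equation}
Inequality \eqref{eq:coco} for $f(\cdot\,;\xi_{j+1})$ at $(w_{j+1},w_j)$ reads
$\|v_{j+1}-v_j\|^2\le-\eta L\ip{v_j}{v_{j+1}-v_j}$. Adding $2\ip{v_j}{v_{j+1}-v_j}$
to both sides gives $\|v_{j+1}\|^2-\|v_j\|^2\le(2-\eta L)\ip{v_j}{v_{j+1}-v_j}$, so
\begin{equation}\label{eq:vsum}
\sum_{j=0}^t\ip{v_j}{v_{j+1}-v_j}\ge-\frac{\|v_0\|^2}{2-\eta L}.
\end{equation}
Substituting \eqref{eq:left}--\eqref{eq:vsum} in \eqref{eq:identity} yields
\[
\E\|g_t\|^2\le\frac2\eta\,\E[F(w_t)-F(w_{t+1})]
+\frac{2\,\E\|v_0\|^2}{2-\eta L}-\|g_0\|^2 .
\]
Average over $t=0,\dots,m$ and use $F(w_{m+1})\ge F(w_*)$.
\end{proof}

Write $h_0=F(w_0)-F(w_*)$. Inserting Lemma~\ref{lem:batch} in \eqref{eq:loop} gives
\begin{equation}\label{eq:explicit}
\E\|\nabla F(\tilde w)\|^2
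\le\frac{2h_0}{\eta(m+1)}+\frac{\eta L}{2-\eta L}\|g_0\|^2
+\frac{8Lh_0+4\sigma_*^2-2\|g_0\|^2}{b(2-\eta L)} .
\end{equation}
This is exactly the bound of \cite[Lemma 10]{NST}, which is stated there for
$\eta\le1/L$. A choice of parameters now recovers \cite[Theorem 1]{NST}.

\begin{thm}\label{thm:oneloop}
Under Assumptions \ref{ass:smooth}, \ref{ass:convex} and \ref{ass:noise}, the output
of iSARAH-IN with $\eta=1/(L\sqrt{m+1})$ and $b\ge2\sqrt{m+1}$ satisfies
\[
\E\|\nabla F(\tilde w)\|^2\le\frac{6L[F(w_0)-F(w_*)]+2\sigma_*^2}{\sqrt{m+1}} .
\]
\end{thm}

\begin{proof}
The last numerator in \eqref{eq:explicit} is nonnegative, by Lemma~\ref{lem:batch}
and $\E\|v_0\|^2\ge\|g_0\|^2$. We may therefore replace $b$ by
$2\sqrt{m+1}=2/(\eta L)$. The two terms in $\|g_0\|^2$ then cancel, and
$2-\eta L\ge1$ gives the claim.
\end{proof}

Thus $m=\lceil(6Lh_0+2\sigma_*^2)^2/\epsilon^2\rceil$ and
$b=\lceil2\sqrt{m+1}\rceil$ suffice for $\epsilon$-accuracy, as in
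\cite[Corollary 2]{NST}.

\subsubsection{Non-Convex Case}

The identity also gives \cite[Theorem 2]{NST}. This result is not used later.

\begin{thm}\label{thm:nonconvex}
Let Assumption \ref{ass:smooth} hold, let $F\ge F^*$, and let
$\E\|\nabla f(w_0;\xi)\|^2<\infty$. If $0<\eta\le\frac{2}{L(\sqrt{1+4m}+1)}$, then
the output of iSARAH-IN satisfies
\[
\E\|\nabla F(\tilde w)\|^2
\le\frac{2[F(w_0)-F^*]}{\eta(m+1)}+\frac{\E\|\nabla f(w_0;\xi)\|^2}{b}.
\]
\end{thm}

\begin{proof}
Put $q=\eta L$ and $V_j=\E\|v_j\|^2$. The condition on $\eta$ says that $mq^2+q\le1$.
Subtract from \eqref{eq:identity} the second equation of \eqref{eq:swap} with $j=t$.
The left side becomes $\E\ip{g_t}{v_t}$, and the second sum now runs over $j<t$.
Since $\|v_{j+1}-v_j\|\le q\|v_j\|$, we have
$2\E\ip{v_j}{v_{j+1}-v_j}\ge V_{j+1}-V_j-q^2V_j$. Together with \eqref{eq:gsum} and
\eqref{eq:descent}, this gives
\[
\E\|g_t\|^2+\|g_0\|^2+V_t-V_0-q^2\sum_{j<t}V_j
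\le2\E\ip{g_t}{v_t}
\le\frac2\eta\,\E[F(w_t)-F(w_{t+1})]+qV_t .
\]
Average over $t=0,\dots,m$, and use
$q^2\sum_{t=0}^m\sum_{j<t}V_j\le mq^2\sum_{t=0}^mV_t\le(1-q)\sum_{t=0}^mV_t$.
We obtain
\[
\E\|\nabla F(\tilde w)\|^2\le\frac{2[F(w_0)-F^*]}{\eta(m+1)}+V_0-\|g_0\|^2,
\]
and \eqref{eq:batch} completes the proof.
\end{proof}

With the largest permitted $\eta$ and $b=\lceil\sqrt{m+1}\rceil$, the bound is
$\Ocal(1/\sqrt{m+1})$. The complexity is then $\Ocal(1/\epsilon^2)$, as in
\cite[Corollary 3]{NST}.

\subsection{Multiple-loop iSARAH Results}

By allowing $N=0$ in the last assumption of \cite{NST}, we can treat both convex
cases at once.

\begin{ass}\label{ass:gap}
There are constants $M>0$ and $N\ge0$ such that, almost surely,
\[
F(\tilde w_k)-F(w_*)\le M\|\nabla F(\tilde w_k)\|^2+N,
\qquad k=0,\dots,\mathcal T .
\]
\end{ass}

\begin{thm}\label{thm:main}
Under Assumptions \ref{ass:smooth}, \ref{ass:convex}, \ref{ass:noise} and
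\ref{ass:gap}, run iSARAH with $0<\eta<2/L$, and define
\[
\alpha_0=\frac{2M}{\eta(m+1)}+\frac{\eta L}{2-\eta L}+\frac{8LM-2}{b(2-\eta L)},
\qquad
\delta=\frac{2N}{\eta(m+1)}+\frac{8LN+4\sigma_*^2}{b(2-\eta L)} .
\]
Let $\alpha\in[0,1)$ satisfy $\alpha\ge\alpha_0$, and put
$\Delta=\delta/(1-\alpha)$. Then for $s=0,\dots,\mathcal T$,
\begin{equation}\label{eq:main}
\E\|\nabla F(\tilde w_s)\|^2-\Delta
\le\alpha^s\big(\|\nabla F(\tilde w_0)\|^2-\Delta\big).
\end{equation}
\end{thm}

\begin{proof}
Condition on $\tilde w_{s-1}$ and apply \eqref{eq:explicit} with
$w_0=\tilde w_{s-1}$. Since $h_0\le M\|g_0\|^2+N$, the right side is at most
$\alpha_0\|g_0\|^2+\delta\le\alpha\|g_0\|^2+(1-\alpha)\Delta$. Taking expectations,
\[
\E\|\nabla F(\tilde w_s)\|^2-\Delta
\le\alpha\big(\E\|\nabla F(\tilde w_{s-1})\|^2-\Delta\big),
\]
and \eqref{eq:main} follows by induction.
\end{proof}

The total complexity is obtained by making the rate equal to $1/2$.

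\begin{cor}\label{cor:main}
In Theorem \ref{thm:main}, take $\eta=2/(5L)$ and positive integers $m,b$ with
\[
m+1\ge\max\Big\{40LM,\ \frac{40LN}{\epsilon}\Big\},\qquad
b\ge\max\Big\{40LM-10,\ \frac{40LN}{\epsilon},\ \frac{20\sigma_*^2}{\epsilon}\Big\}.
\]
Then $\tilde w_s$ is $\epsilon$-accurate as soon as
$2^s\ge4\|\nabla F(\tilde w_0)\|^2/\epsilon$. If $m$ and $b$ are within a constant
factor of their smallest permitted values, the total complexity is
\eqref{eq:complexity}.
\end{cor}

\begin{proof}
These parameters give
\[
\alpha_0=\frac{5LM}{m+1}+\frac14+\frac{40LM-10}{8b}\le\frac12,
\qquad
\delta=\frac{5LN}{m+1}+\frac{5LN}{b}+\frac{5\sigma_*^2}{2b}\le\frac{3\epsilon}{8}.
\]
With $\alpha=1/2$, inequality \eqref{eq:main} implies
$\E\|\nabla F(\tilde w_s)\|^2\le2^{-s}\|\nabla F(\tilde w_0)\|^2+3\epsilon/4$.
The cost of $s$ outer iterations is at most $(b+2m)s$.
\end{proof}

It remains to read off the two multiple-loop statements of \cite{NST}.

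\subsubsection{Strongly Convex Case}

Let Assumption~\ref{ass:strong} hold in place of Assumption~\ref{ass:gap}, and put
$\kappa=L/\mu\ge1$. Minimizing both sides of the strong convexity inequality over
$w'$ gives $F(w)-F(w_*)\le\|\nabla F(w)\|^2/(2\mu)$. So Assumption~\ref{ass:gap}
holds with $M=1/(2\mu)$ and $N=0$. Here $\alpha_0>0$, and \eqref{eq:main} holds with
\[
\alpha=\alpha_0=\frac{1}{\mu\eta(m+1)}+\frac{\eta L}{2-\eta L}
+\frac{4\kappa-2}{b(2-\eta L)},
\qquad
\delta=\frac{4\sigma_*^2}{b(2-\eta L)},
\]
whenever $\alpha<1$. This is \cite[Theorem 3]{NST}. The conditions of
Corollary~\ref{cor:main} become $m\ge20\kappa-1$ and
$b\ge\max\{20\kappa-10,\,20\sigma_*^2/\epsilon\}$, and the complexity becomes
$\Ocal(\max\{\kappa,\sigma_*^2/\epsilon\}\log(1/\epsilon))$. This is
\cite[Corollary 4]{NST}.

\subsubsection{Non-Strongly Convex Case}

The constants in \cite[Theorem 4]{NST} are $\delta_c=\delta$ and
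\[
\alpha_c=\frac{2M}{\eta(m+1)}+\frac{\eta L}{2-\eta L}+\frac{8LM-1}{b(2-\eta L)}
>\alpha_0 .
\]
That theorem is therefore the case $\alpha=\alpha_c$ of Theorem~\ref{thm:main}. The
parameters of \cite[Corollary 5]{NST} are $\eta=2/(5L)$,
$m+1=\max\{40LM,\,120LN/\epsilon\}$ and
$b=\max\{40LM-5,\,120LN/\epsilon,\,60\sigma_*^2/\epsilon\}$. Rounded up to admissible
integers, they satisfy Corollary~\ref{cor:main} for all $M,N>0$, which gives
\eqref{eq:complexity}.

We have made explicit two conditions that the multiple-loop statements in \cite{NST}
leave implicit. The first is a bound on the learning rate: the proofs there use
$\eta\le1/L$, and we need only $\eta<2/L$. The second is that the rate is
nonnegative, which is needed both there and here to iterate the recursion. For
$\alpha_c$ this is automatic unless $8LM+b\eta L<1$. If $\alpha_c<0$, neither proof
gives \eqref{eq:main} with that negative rate, but Theorem~\ref{thm:main} applies
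with $\alpha=0$ and gives $\E\|\nabla F(\tilde w_s)\|^2\le\delta$ for
$1\le s\le\mathcal T$.

\section{Conclusion}

The guarantees for iSARAH can be proved without estimating how far the recursive
direction drifts from the gradient. It is enough that their increments agree in
conditional mean. Summation by parts turns this fact into \eqref{eq:identity}, and
three elementary pathwise bounds turn \eqref{eq:identity} into the inner loop
estimate behind all the convex complexity results of \cite{NST}, with no loss in the
constants.

\end{document}
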